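\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\1}{{\bf 1}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ca}{\mathcal A}
\newcommand{\ch}{\mathcal H}
\newcommand{\cl}{\mathcal L}
\newcommand{\cn}{\mathcal N}
\newcommand{\ct}{\mathcal T}
\newcommand{\bx}{\mathbf X}
\newcommand{\der}{\delta}
\newcommand{\dd}{\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varphi}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cnorm}[1]{[\![#1]\!]}
\newcommand{\Cnorm}[1]{\Big[\!\!\Big[#1\Big]\!\!\Big]}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
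\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}


\begin{document}

\title[Flows of the Hermitian fractional Brownian motion]{Flows driven by the Hermitian fractional Brownian motion in large dimension, and the free Brownian flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Hermitian fractional Brownian motion; free Brownian motion; stochastic flows; anticipating calculus; pathwise approach}

\subjclass[2020]{60L20, 46L54, 60B20, 60G22}

\begin{abstract}
We consider systems of matrix equations driven by the $d$-dimensional Hermitian fractional Brownian motion of index $H>\frac13$, with bounded coefficients whose Fourier transforms have three finite moments. The initial condition is arbitrary, and may depend on the whole noise. We prove that the flows of all such systems are equicontinuous in $d$, for the normalized Hilbert--Schmidt norm, if and only if $H\geq\frac12$.

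\smallskip

When $H=\frac12$, the flows are uniformly H\"older, with an exponent that decays exponentially in time, and an example shows that this decay does occur. When $\frac13<H<\frac12$, the same example turns a rank-one perturbation of vanishing norm into a macroscopic one, in an arbitrarily short time.

\smallskip

The estimates also give a pathwise theory for the free Brownian motion, with no adaptedness condition. In the free product of its algebra with any tracial von Neumann algebra, the equation generates a global flow of homeomorphisms of the non-commutative $L^2$ space, which is the uniform limit of the Wong--Zakai flows.
\end{abstract}

\maketitle

\section{Introduction}

The \textit{Hermitian fractional Brownian motion} (HfBm) of dimension $d$ and Hurst index $H\in(0,1)$ is the centered Gaussian process $X^{(d)}$ with values in the Hermitian $(d\times d)$-matrices and with covariance
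$$\E\big[X^{(d)}_s(i,j)X^{(d)}_t(k,l)\big]=\frac1{2d}\big\{s^{2H}+t^{2H}-|t-s|^{2H}\big\}\,\1_{i=l}\1_{j=k}\ .$$
We realize all these processes on one probability space; the way they are coupled plays no role. For $H>\frac13$, Deya \cite{deya} showed that the product rough calculus of \cite{ds} applies to $X^{(d)}$ and agrees with the usual rough calculus on its entries. An equation such as
\begin{equation}\label{eq-intro}
\dd Y_t=b(Y_t)\,\dd t+f(Y_t)\,\dd X^{(d)}_t\,g(Y_t)+g(Y_t)\,\dd X^{(d)}_t\,f(Y_t)
\end{equation}
therefore generates a \textit{flow} $\Phi^{(d)}_{st}$. Once the noise has been sampled, the equation is solved for all initial conditions at the same time, including those which depend on the future of the noise.

\smallskip

This basic feature of the pathwise approach has been missing in the limit $d=\infty$, even for the free Brownian motion. That process has a L\'evy area in the spatial tensor product \cite{cdm}, but Victoir \cite{victoir} proved that it has none in the projective tensor product, where Lyons' theory would apply to (\ref{eq-intro}). The product L\'evy area $V\mapsto\int_s^t(X_u-X_s)V\dd X_u$ of Deya and Schott \cite{ds} avoids the obstruction by acting only on elements $V$ of the past algebra. The contrast with finite matrices, for which adaptedness can be dropped, is pointed out in \cite[Remark 2.8]{deya}. It raises the question that we address here: \textit{does the flow survive as $d\to\infty$?}

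\smallskip

The existing results do not decide it. The It\^o theory of free equations \cite{bs,kargin,jkn} and the matrix approximation theorems of Wei and Yin \cite{wy} concern adapted solutions. Gao and Liu \cite{gl} construct flows and invariant manifolds for product rough paths in a fixed finite-dimensional algebra. The closest work is that of Chandra, Hairer and Peev \cite[Theorem 1.4]{chp}, who solve equations driven by $q$-Brownian motions without using a filtration. Their solutions are local in time, the coefficients are analytic, and the initial condition must lie in a Banach algebra whose norm is stronger than the operator norm.

\

We work with systems of equations of type (\ref{eq-intro}), whose coefficients are built from Fourier transforms of measures with three finite moments (Definition \ref{defi:coef}). Distances are measured in the norm $\|U\|_2=\vp(U^\ast U)^{1/2}$, where $\vp$ is the normalized trace. Our answer has three parts.

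\

\noindent
$(i)$ \textit{The free Brownian motion has a flow} (Theorem \ref{theo:free}). Let $\ca$ be the free product of the algebra of a free Brownian motion with any tracial von Neumann algebra. The equation has a unique global solution for every self-adjoint initial condition in $L^2(\ca)$, adapted or not. The solution maps form a flow of homeomorphisms, and the Wong--Zakai flows converge to it uniformly on the whole space. For adapted initial conditions, we recover the solution in the sense of Biane and Speicher.

\

\noindent
$(ii)$ \textit{For $H\geq\frac12$, the matrix flows are equicontinuous} (Theorem \ref{theo:matrix}). When $H>\frac12$, they are uniformly Lipschitz. When $H=\frac12$, almost surely and for all large $d$,
\begin{equation}\label{holder-intro}
\big\|\Phi^{(d)}_{st}(y)-\Phi^{(d)}_{st}(\tilde y)\big\|_2\leq C_T\,\|y-\tilde y\|_2^{\exp(-C|t-s|)}
\end{equation}
for all $s,t\in[0,T]$ and all $y,\tilde y$ at distance at most $1$. Still for $H=\frac12$, it follows that the solution converges in moments whenever a bounded initial condition converges jointly with the noise, however it depends on that noise.

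\

\noindent
$(iii)$ \textit{The threshold $\frac12$ and the form of the exponent in (\ref{holder-intro}) are sharp} (Theorem \ref{theo:sharp}). We give one system for which, at any prescribed time $t>0$, a perturbation of rank one and of operator norm $O(1/\log d)$ of a suitable anticipating initial condition has moved many eigenvalues by at least $\frac18$. Their number is at least of order $d^{1-\exp(-t/80)}$ if $H=\frac12$, and of order $d$ if $\frac13<H<\frac12$. In the latter range, the joint limit of the initial condition and of the noise does not determine the limit of the solution.

\

The three statements have a common origin. For $H=\frac12$, the product L\'evy area acts on the whole of $L^p(\ca)$, with a norm $O(p|t-s|)$. Such a linear growth in $p$ is what Yudovich \cite{yudovich} used to prove uniqueness for the planar Euler equations, and our main step is to carry his argument through Davie's discrete approach to rough equations \cite{davie}. Yudovich's theory has been extended to rough equations with a non-Lipschitz drift (see \cite[Section 7.2]{hhn}); here the singular object is the rough path itself. Conversely, an anticipating parameter can resonate with the high frequencies of the noise and create a large drift on a small subspace. We use such drifts to double the rank of a perturbation repeatedly, along a pure birth process. This is a Yule process for $H=\frac12$, and it can be made explosive for $H<\frac12$. At $H=\frac12$, the example plays the same part as that of Bahouri and Chemin \cite{bc} for the Euler flow.

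\smallskip

Section \ref{sec:flows} contains the deterministic theory. We apply it to the free and Hermitian processes in Section \ref{sec:brownian}, and we construct the example in Section \ref{sec:sharp}.

\smallskip

Increments are written $\der g_{st}:=g_t-g_s$, and $\der h_{sut}:=h_{st}-h_{su}-h_{ut}$ for a function of two times. We also set $\re U:=\frac12(U+U^\ast)$.

\section{Rough flows in a tracial algebra}\label{sec:flows}

Let $\ca$ be a von Neumann algebra with a faithful normal tracial state $\vp$. One example is $\ca^{(d)}:=\C^{d,d}$ with the normalized trace $\tr_d$. We write $\|U\|$ for the operator norm, $\|U\|_p:=\vp(|U|^p)^{1/p}$ for the norm of $L^p(\ca)$, and $\|\cdot\|_{p\to p}$ for the norm of a linear map on $L^p(\ca)$. H\"older's inequality and the Riesz--Thorin theorem hold in these spaces \cite{px}. The norm of a tuple is the largest norm of its components.

\smallskip

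We fix integers $m,\ell\geq1$ and an exponent $\ga\in(\frac13,\frac12)$. The state space $\ch(\ca)$ consists of the $m$-tuples of self-adjoint elements of $L^2(\ca)$, and the equation is
\begin{equation}\label{equation}
\dd Y_t=\si(Y_t)[\dd X_t]\ ,\qquad X=(X^0,\ldots,X^\ell)\ .
\end{equation}
In the applications, $X^0_t=t\1$ accounts for the drift.

\subsection{Coefficients, product L\'evy areas and solutions}

\

\smallskip

As in \cite{bs,ds}, let $\mathbf F_3$ be the set of functions $f(x)=\int e^{\imath rx}\mu_f(\dd r)$, where $\mu_f$ is a complex measure on $\R$ with $\int(1+|r|)^3|\mu_f|(\dd r)<\infty$. It contains the constants and the smooth functions with compact support.

\begin{definition}\label{defi:coef}
The coefficient $\si=(\si^1,\ldots,\si^m)$ is \emph{admissible} if each $\si^i(y)[x]$ is a finite sum of terms $\re\big(F(y)\,x^a\,G(y)\big)$, where $0\leq a\leq\ell$ and $F(y),G(y)$ are finite products of factors $f(y^j)$ with $f\in\mathbf F_3$.
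\end{definition}

By a \emph{word} we mean an expression $w(y)=e^{\imath r_1y^{j_1}}\cdots e^{\imath r_ny^{j_n}}$, and we call $|w|:=\sum_k|r_k|$ its length. It is unitary for every $y\in\ch(\ca)$. Duhamel's formula, applied to each factor, gives
\begin{equation}\label{duhamel}
w(y')-w(y)=\sum_{j=1}^m\int w_1(y')\,(y'-y)^j\,w_2(y)\ \partial_jw(\dd w_1,\dd w_2)\ .
\end{equation}
The measures $\partial_jw$ are carried by $\{|w_1|+|w_2|=|w|\}$, and their total variations add up to $|w|$. For unbounded $y,y'$, the formula follows by spectral truncation. In particular, $\|w(y')-w(y)\|_2\leq|w|\,\|y'-y\|_2$.

\smallskip

An admissible coefficient is the real part of a sum of integrals of $w_1(y)x^aw_2(y)$, against measures for which the lengths have three finite moments. Let $D\si(y)(z)$ be its derivative in the direction $z$, as read from (\ref{duhamel}). For self-adjoint $x,x'$, we can write
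\begin{equation}\label{second-order}
D\si^i(y)\big(\si(y)[x]\big)[x']=\sum_{a,b}\re\int w_1(y)\,x^a\,w_2(y)\,x'^b\,w_3(y)\ \dd\mu^{iab}\ ,
\end{equation}
since a term with $x'$ to the left of $x$ may be replaced with its adjoint under the real part. The measures $\mu^{iab}$ have two finite moments and do not depend on $\ca$. Given bounded linear maps $\bx=(\bx^{ab})$ on $L^2(\ca)$, we set
$$\si_2^i(y)[\bx]:=\sum_{a,b}\re\int w_1(y)\,\bx^{ab}[w_2(y)]\,w_3(y)\ \dd\mu^{iab}\ .$$
By dominated convergence, this is a continuous function of $y\in\ch(\ca)$.

\begin{definition}\label{defi:tame}
A \emph{product rough path} $\mathbb X=(X,\bx)$ on $[0,T]$ consists of self-adjoint paths $X^a$ in $\ca$ and of bounded linear maps $\bx^{ab}_{st}$ on $L^2(\ca)$ such that, for all $s,u,t\in[0,T]$ in any order,
\begin{equation}\label{chen}
\der\bx^{ab}_{sut}[V]=\der X^a_{su}\,V\,\der X^b_{ut}\ .
\end{equation}
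It is \emph{tame} of order $\nu\in\{0,1\}$, with constant $K$, if
\begin{equation}\label{tame}
\|\der X_{st}\|\leq K\om_p(s,t)^\ga\quad\text{and}\quad\|\bx_{st}\|_{p\to p}\leq K\om_p(s,t)^{2\ga}\ ,\qquad\om_p(s,t):=p^\nu|t-s|\ ,
\end{equation}
whenever $2\leq p<\infty$ and $\om_p(s,t)\leq1$.
\end{definition}

Formally, $\bx^{ab}_{st}[V]=\int_s^t\der X^a_{su}V\dd X^b_u$. In contrast with \cite{ds}, the element $V$ is arbitrary, and no bound on $\bx_{st}[V]$ in operator norm is required when $\nu=1$. We denote by $\rho(\mathbb X,\tilde{\mathbb X})$ the smallest $\rho$ such that, for $|t-s|\leq1$,
$$\|\der X_{st}-\der\tilde X_{st}\|\leq\rho|t-s|^\ga\quad\text{and}\quad\|\bx_{st}-\tilde\bx_{st}\|_{2\to2}\leq\rho|t-s|^{2\ga}\ .$$
Solutions are understood in the sense of Davie \cite{davie}:

\begin{definition}\label{defi:solution}
For a path $Y$ in $\ch(\ca)$, set
$$R_{st}:=\der Y_{st}-\si(Y_s)[\der X_{st}]-\si_2(Y_s)[\bx_{st}]\ .$$
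We call $Y$ a \emph{solution} of (\ref{equation}) if $\|R_{st}\|_2\leq c|t-s|^\theta$ for some $c>0$, some $\theta>1$, and all $s\leq t$ with $t-s$ small enough.
\end{definition}

When $\ca=\ca^{(d)}$ and $\bx$ comes from a classical L\'evy area as in \cite[Lemma 2.2]{deya}, identity (\ref{second-order}) shows that this is the usual notion of solution for a rough equation with $C^3_b$ vector fields.

\smallskip

In the rest of this section, the constants $C,C_0,C_1,\ldots$ depend only on $\si$, $\ga$ and $K$, and $C_T$ may also depend on $T$. None of them depends on $\ca$.

\begin{theorem}\label{theo:flow}
Let $\si$ be admissible, and let $\mathbb X$ be tame on $[0,T]$, of order $\nu$ and with constant $K$. For all $s\in[0,T]$ and $y\in\ch(\ca)$, equation (\ref{equation}) has a unique solution $t\mapsto\Phi_{st}(y)$ on $[0,T]$ with value $y$ at time $s$. For all $s,u,t\in[0,T]$ and $2\leq p<\infty$,
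$$\Phi_{ut}\circ\Phi_{su}=\Phi_{st}\qquad\text{and}\qquad\|\Phi_{st}(y)-y\|_p\leq C_T\,p^\nu\ .$$
If $\tilde{\mathbb X}$ is tame with the same order and constant, and if $\tilde\Phi$ is its flow, then
\begin{equation}\label{stability}
\|\Phi_{st}(y)-\tilde\Phi_{st}(\tilde y)\|_2\leq C_T\,\psi_{|t-s|}\big(\|y-\tilde y\|_2+\rho(\mathbb X,\tilde{\mathbb X})\big)\ ,
\end{equation}
where $\psi_h(x):=\max\big(x,x^{\exp(-\nu Ch)}\big)$. In particular, each $\Phi_{st}$ is a homeomorphism of $\ch(\ca)$.
\end{theorem}

The proof rests on two estimates for discrete paths.

\subsection{A priori bounds}

\

\smallskip

Set $Y^\flat_{st}:=\der Y_{st}-\si(Y_s)[\der X_{st}]=\si_2(Y_s)[\bx_{st}]+R_{st}$. By (\ref{second-order}) and (\ref{chen}), for any three times,
\begin{align*}
\der R_{sut}={}&\big\{\si(Y_u)-\si(Y_s)-D\si(Y_s)(\der Y_{su})\big\}[\der X_{ut}]\\
&+D\si(Y_s)(Y^\flat_{su})[\der X_{ut}]+\big\{\si_2(Y_u)-\si_2(Y_s)\big\}[\bx_{ut}]\ .
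\end{align*}
Apply (\ref{duhamel}) twice in the first term and once in the last one. Then $\der R_{sut}$ becomes the real part of a finite sum of integrals of products, against measures with one finite moment. Each product consists of words evaluated at $Y_s$ or $Y_u$, together with one of the following lists of factors, in some order:

\smallskip

(A) two components of $\der Y_{su}$ and one of $\der X_{ut}$;

(B) one component of $Y^\flat_{su}$ and one of $\der X_{ut}$;

(C) one component of $\der Y_{su}$ and one factor $\bx^{ab}_{ut}[w]$;

(D) one factor $\bx^{ab}_{ut}[w\,\der Y^j_{su}\,w']$.

\smallskip

\noindent
Here too $w,w'$ are words evaluated at $Y_s$ or $Y_u$. Suppose that $p^\nu\operatorname{diam}\{s,u,t\}\leq\om\leq\frac12$. By H\"older's inequality, and by (\ref{tame}) with the exponents $p$ and $2p$,
$$\|\der R_{sut}\|_p\leq C\big\{\om^\ga\|\der Y_{su}\|_{2p}^2+\om^\ga\|Y^\flat_{su}\|_p+\om^{2\ga}\|\der Y_{su}\|_{2p}\big\}\ .$$
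Expressing $Y^\flat_{su}$ and $\der Y_{su}$ in terms of $R_{su}$, we obtain
\begin{equation}\label{three-points}
\|R_{su}\|_{2p}\leq\om^{2\ga}\quad\Longrightarrow\quad\|\der R_{sut}\|_p\leq C_0\,\om^{3\ga}\ .
\end{equation}

Set $L:=2C_0/(1-2^{1-3\ga})$ and fix $\om_0\in(0,\frac12]$ with $L\om_0^\ga\leq1$. A path defined on a subset of $[0,T]$ will be called \emph{good} if, for all $s\leq t$ in this subset and all $2\leq p<\infty$,
\begin{equation}\label{good}
\om_p(s,t)\leq\om_0\quad\Longrightarrow\quad\|R_{st}\|_p\leq L\,\om_p(s,t)^{3\ga}\ .
\end{equation}
For a finite set $\pi\subset[0,T]$, we denote by $u^+$ the successor of $u$ in $\pi$, and by $|\pi|$ the largest gap $u^+-u$. A \emph{Davie scheme} on $\pi$ is a path such that $R_{uu^+}=0$ for all $u$. It is determined by its initial value.

\begin{lemma}\label{lem:good}
Every Davie scheme is good.
\end{lemma}

\begin{proof}
We argue by induction on the number of steps between $s$ and $t$, for all $p$ simultaneously. With at most one step, $R_{st}=0$. Otherwise, let $u$ be the last point of $\pi$ such that $u\leq\frac{s+t}2$. Then
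\begin{equation}\label{splitting}
R_{st}=R_{su}+R_{uu^+}+R_{u^+t}+\der R_{sut}+\der R_{uu^+t}\ .
\end{equation}
The intervals $[s,u]$ and $[u^+,t]$ contain fewer steps than $[s,t]$, and are at most half as long. Set $\om:=\om_p(s,t)$. Halving the interval compensates for doubling the exponent, since $\om_{2p}(s,u)\leq\om$. The induction hypothesis thus gives $\|R_{su}\|_{2p}\leq L\om^{3\ga}\leq\om^{2\ga}$. Hence (\ref{three-points}) applies to the last two terms of (\ref{splitting}), and
$$\|R_{st}\|_p\leq2L(\om/2)^{3\ga}+2C_0\om^{3\ga}=L\om^{3\ga}\ .\qedhere$$
\end{proof}

\subsection{A Yudovich-type estimate}

\

\smallskip

\begin{lemma}\label{lem:yudovich}
Set $\ka:=\frac{3\ga-1}2$. Let $Y$ and $\tilde Y$ be good paths on a finite set $\pi$, for $\mathbb X$ and $\tilde{\mathbb X}$ respectively, and set
$$E_t:=\|Y_t-\tilde Y_t\|_2+\rho(\mathbb X,\tilde{\mathbb X})+|\pi|^\ka\ .$$
If $|\pi|\leq1/C$, then $E_t\leq C_T\,\psi_{|t-s|}(E_s)$ for all $s,t\in\pi$, in any order.
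\end{lemma}

\begin{proof}
Fix $p\geq8$ and an interval $I$ with $p^\nu|I|\leq\om_1$, where $\om_1\leq\om_0$ will be chosen independently of $p$. Set $\ep:=\max_{t\in I\cap\pi}E_t+e^{-p}$.

\smallskip

\noindent
\textit{Step 1: differences of products.} Every quantity $F$ built from $(Y,\mathbb X)$ has a counterpart $\tilde F$ built from $(\tilde Y,\tilde{\mathbb X})$. We say that $F$ has \emph{size} $a$ if
$$\|F\|_p\leq a\ ,\qquad\|\tilde F\|_p\leq a\ ,\qquad\|F-\tilde F\|_2\leq a\ep\ .$$
Let $\frac1q:=\frac12-\frac2p$. If $F$ has size $a$, interpolation between $L^2$ and $L^4$ yields
\begin{equation}\label{interpolation}
\|F-\tilde F\|_q\leq(a\ep)^{1-\frac8p}(2a)^{\frac8p}\leq2e^8a\ep\ ,
\end{equation}
because $\ep\geq e^{-p}$. We can therefore multiply $F-\tilde F$ by bounded operators and by at most two elements of $L^p$: the $L^2$ norm of the result is at most $2e^8a\ep$ times the product of their respective norms.

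\smallskip

Take $s\leq u\leq t$ in $I\cap\pi$, set $\om:=\om_p(s,t)$, and assume that
\begin{equation}\label{assumption}
\|R_{su}-\tilde R_{su}\|_2\leq\ep\,\om^{2\ga}\ .
\end{equation}
With (\ref{good}), this says that $R_{su}$ has size $\om^{2\ga}$. A word $w$ evaluated at $Y_s$ or $Y_u$ is unitary and has size $1+|w|$. The increments of $X$ within $[s,t]$ are bounded by $K\om^\ga$ in operator norm, and differ from those of $\tilde X$ by at most $\ep\om^\ga$ in the same norm. If $F$ has size $a$, then $\bx_{su}[F]$ and $\bx_{ut}[F]$ have size $Ca\om^{2\ga}$, by (\ref{tame}) and the definition of $\rho$.

\smallskip

We now expand differences of products one factor at a time, and use (\ref{interpolation}). A length $|w|$ appears only when the difference falls on the word $w$, so one moment of the measures is enough. We find first that $Y^\flat_{su}$ has size $C\om^{2\ga}$, and then that
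\begin{equation}\label{size-y}
\der Y_{su}\ \text{has size}\ C\om^\ga\ .
\end{equation}
Each of the products (A)--(D) contains at most two factors which are not controlled in operator norm. The same expansion therefore gives, under (\ref{assumption}),
\begin{equation}\label{three-points-diff}
\|\der R_{sut}-\der\tilde R_{sut}\|_2\leq C_1\,\ep\,\om^{3\ga}\ .
\end{equation}

\smallskip

\noindent
\textit{Step 2: the estimate on $I$.} Set $\beta:=1+\ka=3\ga-\ka$. For consecutive points of $I\cap\pi$, property (\ref{good}) with exponent $2$ gives, after enlarging $C_1$,
$$\|R_{uu^+}\|_2+\|\tilde R_{uu^+}\|_2\leq C_1|\pi|^\ka(u^+-u)^\beta\leq C_1\,\ep\,\om_p(u,u^+)^\beta\ .$$
Let $L':=3C_1/(1-2^{1-\beta})$, and take $\om_1$ such that $L'\om_1^{\beta-2\ga}\leq1$. We claim that
$$\|R_{st}-\tilde R_{st}\|_2\leq L'\ep\,\om_p(s,t)^\beta\qquad\text{for all}\ s\leq t\ \text{in}\ I\cap\pi\ .$$
This bound implies (\ref{assumption}) for the pair under consideration. It holds for one step. In general, (\ref{splitting}), (\ref{three-points-diff}) and induction bound its left-hand side by $2L'\ep(\om/2)^\beta+3C_1\ep\om^\beta=L'\ep\om^\beta$, which proves the claim.

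\smallskip

It follows that (\ref{size-y}) holds throughout $I\cap\pi$. After decreasing $\om_1$, we get $|E_t-E_s|\leq\ep/2$ on this set, and so $\ep\leq2(E_s+e^{-p})$ for every $s\in I\cap\pi$. If $2p^\nu|\pi|\leq\om_1$, any two points $s,t\in\pi$ are joined by a chain of at most $1+2p^\nu|t-s|/\om_1$ such intervals with endpoints in $\pi$. In that case,
\begin{equation}\label{key}
E_t\leq2\,e^{C_2p^\nu|t-s|}\,\big(E_s+e^{-p}\big)\ .
\end{equation}

\smallskip

\noindent
\textit{Step 3: choice of $p$.} If $\nu=0$, we let $p\to\infty$ in (\ref{key}). If $\nu=1$, we take $p:=8+\log^+(1/E_s)$. Since $E_s\geq|\pi|^\ka$, the condition $2p|\pi|\leq\om_1$ holds for $|\pi|$ small enough. For $h:=|t-s|\leq1/(2C_2)$, we obtain
$$E_t\leq4e^4\max\big(E_s,E_s^{1-C_2h}\big)\leq4e^4\,\psi_h(E_s)\ ,$$
where $\psi$ is defined with $C=2C_2$. The functions $\psi_h$ are increasing, with $\psi_h\circ\psi_{h'}=\psi_{h+h'}$ and $\psi_h(cx)\leq c\psi_h(x)$ for $c\geq1$. We conclude by iterating the last bound at most $C(1+T)$ times.
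\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:flow}]
\textit{Forward solutions.} Fix $s$ and $y$. For a subdivision $\pi$ of $[s,T]$, let $Y^\pi$ be the Davie scheme started from $y$. If $\pi\subset\pi'$, both $Y^\pi$ and $Y^{\pi'}$ are good on $\pi$, so by Lemma \ref{lem:yudovich} they differ there by at most $C_T\psi_T(|\pi|^\ka)$. Hence $Y^\pi_t$ has a limit $\Phi_{st}(y)$ along the refinements of subdivisions, for every $t\geq s$. The $L^p$ norms are lower semicontinuous on $L^2$, so the limit path is good on $[s,T]$. It is in particular a solution.

\smallskip

A good path satisfies $\|\der Y_{uv}\|_p\leq C$ when $\om_p(u,v)\leq\om_0$, and summing these bounds gives the $L^p$ estimate. Letting $|\pi|\to0$ in Lemma \ref{lem:yudovich}, we see that two good paths on an interval satisfy (\ref{stability}), in both directions of time. This proves the flow identity for $s\leq u\leq t$, as well as the injectivity of $\Phi_{st}$.

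\smallskip

\noindent
\textit{Uniqueness.} Let $Y$ be any solution, with an exponent $\theta$ that we may take in $(1,3\ga]$. Let $(t_i)$ be the uniform subdivision of $[s,t]$ with $n$ steps. Then $\|Y_{t_{i+1}}-\Phi_{t_it_{i+1}}(Y_{t_i})\|_2=O(n^{-\theta})$, and (\ref{stability}) gives
$$\|Y_t-\Phi_{st}(Y_s)\|_2\leq\sum_i\big\|\Phi_{t_{i+1}t}(Y_{t_{i+1}})-\Phi_{t_{i+1}t}\big(\Phi_{t_it_{i+1}}(Y_{t_i})\big)\big\|_2=O\big(n^{1-\theta\exp(-C(t-s))}\big)\ .$$
This tends to $0$ if $t-s$ is small. By the flow identity, $Y_t=\Phi_{st}(Y_s)$ for all $s\leq t$. Every solution is therefore good.

\smallskip

\noindent
\textit{Backward solutions.} The reversed path $(X_{T-t},\bx_{T-s,T-t})$ is tame with the same constant. Applying the first part to it, we obtain a path $Y$ on $[0,s]$ with $Y_s=y$ and $\|R_{vu}\|_4\leq C|v-u|^{3\ga}$ for $u\leq v$ close enough. We have $R_{uv}=-R_{vu}-\der R_{vuv}$, so (\ref{three-points}) with $p=2$ shows that $Y$ is a solution. Thus $\Phi_{us}$ is onto for $u\leq s$. Setting $\Phi_{su}:=\Phi_{us}^{-1}$ completes the proof.
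\end{proof}

\section{From Hermitian to free Brownian flows}\label{sec:brownian}

In this section, $T$ is an integer, $X^0_t=t\1$, and $X^1,\ldots,X^\ell$ are self-adjoint paths, continuous in operator norm. We denote by $X^{[n]}$ the linear interpolation of $X$ along $2^{-n}\mathbb N$, and by $\mathbb X^{[n]}=(X^{[n]},\bx^{[n]})$ its lift by Lebesgue integration. The equation $\dot Y=\si(Y)[\dot X^{[n]}]$ has a Lipschitz vector field on $\ch(\ca)$. Its flow $\Phi^{[n]}$ is the \emph{Wong--Zakai flow}. Its trajectories are solutions in the sense of Definition \ref{defi:solution}, with $\theta=2$.

\subsection{A dyadic criterion}

\

\smallskip

Let $I$ denote a dyadic interval of length $2^{-n}$ in $[0,T]$, with left half $I^-$ and right half $I^+$, and let $\der X_I$ be the increment over $I$. If $J$ is the union of $N\leq2^n$ consecutive such intervals, set
$$\ct^{ab}_{n,J}[V]:=\sum_{I\subset J}\big\{\der X^a_{I^-}\,V\,\der X^b_{I^+}-\der X^a_{I^+}\,V\,\der X^b_{I^-}\big\}\ .$$

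\begin{lemma}\label{lem:dyadic}
Assume either that $\ca=\ca^{(d)}$ and $\la_n:=1+n/d$, or that $\ca$ is arbitrary and $\la_n:=1$. Suppose that for all $n\geq0$, all $I,J$ as above and all $1\leq a,b\leq\ell$,
\begin{equation}\label{criterion}
\|\der X^a_I\|^2\leq K_0\,\la_n2^{-n}\qquad\text{and}\qquad\|\ct^{ab}_{n,J}\|_{2\to2}\leq K_0\,\la_n2^{-n}\sqrt N\ .
\end{equation}
Then $\mathbb X^{[n]}$ converges to a product rough path $\mathbb X$, with $\rho(\mathbb X^{[n]},\mathbb X)\leq C2^{-cn}$. The paths $\mathbb X^{[n]}$ and $\mathbb X$ are tame of order $1$, with constant $C$. Here $c,C>0$ depend only on $K_0$ and $\ga$.
\end{lemma}

\begin{proof}
We treat the second case as $d=\infty$. After enlarging $K_0$, condition (\ref{criterion}) extends to the index $0$ by the triangle inequality. Fix $s<t$ with $h:=t-s\leq1$, and let $n_0$ satisfy $2^{-n_0}\leq h<2^{1-n_0}$.

\smallskip

For $n\leq n_0$, the length of $X^{[n]}$ on $[s,t]$, in operator norm, is at most $C(\la_{n_0}h)^{1/2}$. So for every $p$,
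\begin{equation}\label{coarse}
\|\der X^{[n]}_{st}\|^2+\|\bx^{[n]}_{st}\|_{p\to p}\leq C\la_{n_0}h\qquad(n\leq n_0)\ .
\end{equation}
Since $\la_{n+j}\leq(1+j)\la_n$, we also have $\sup_u\|X_u-X^{[n]}_u\|\leq C(\la_n2^{-n})^{1/2}$ for all $n$. Consequently, the increments of every $X^{[n]}$ within $[s,t]$ are bounded by $C(\la_{n_0}h)^{1/2}$.

\smallskip

For $n\geq n_0$, let $J$ be the largest subinterval of $[s,t]$ with endpoints in $2^{-n}\mathbb N$ (it may be a point). Over $J$, the areas of $X^{[n+1]}$ and $X^{[n]}$ differ by exactly $\frac12\ct_{n,J}$. On the two remaining pieces of $[s,t]$, both paths have length at most $C(\la_n2^{-n})^{1/2}$. By (\ref{chen}), the map $\bx^{[n+1]}_{st}-\bx^{[n]}_{st}-\frac12\ct_{n,J}$ has norm at most $C\la_nh(2^nh)^{-1/2}$ on every $L^p$. As $N\leq2^nh$, the map $\ct_{n,J}$ obeys the same bound on $L^2$, while its norm on $\ca$ is at most $C\la_nh$. By the Riesz--Thorin theorem,
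\begin{equation}\label{fine}
\|\bx^{[n+1]}_{st}-\bx^{[n]}_{st}\|_{p\to p}\leq C\la_nh\,(2^nh)^{-1/p}\qquad(n\geq n_0,\ 2\leq p<\infty)\ .
\end{equation}
This is summable in $n$. So $\bx^{[n]}_{st}$ converges, and
\begin{equation}\label{linear-growth}
\sup_n\|\bx^{[n]}_{st}\|_{p\to p}\leq Cph\Big(1+\frac{n_0+p}d\Big)\ .
\end{equation}
If $ph\leq1$ and $p\leq2d$, the right-hand side is at most $Cph(1+\log\frac1{ph})\leq C(ph)^{2\ga}$. If $p>2d$, then $\|U\|_{2d}\leq\|U\|_p\leq2\|U\|_{2d}$ on $\ca^{(d)}$, which brings us back to $p=2d$. This proves (\ref{tame}) for $s<t$, and (\ref{chen}) gives the other order.

\smallskip

Finally, take $0<c<\frac12-\ga$. For $n\leq n_0$, the bound on $\rho$ follows from (\ref{coarse}) and (\ref{linear-growth}) with $p=2$, because $h<2^{1-n}$. For $n\geq n_0$, it follows from the bound on $X-X^{[n]}$ and from the tail of the series (\ref{fine}) with $p=2$.
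\end{proof}

\subsection{The free Brownian flow}

\

\smallskip

Let $X^1,\ldots,X^\ell$ be freely independent free Brownian motions, and let $W^\ast(X)$ be the von Neumann algebra that they generate. Given any tracial von Neumann algebra $\cn$ (possibly $\C$), we consider
$$\ca:=\cn\ast W^\ast(X)\ ,\qquad\ca_t:=W^\ast(\cn,X_u;\,u\leq t)\ .$$

\begin{theorem}\label{theo:free}
In this algebra, $\mathbb X^{[n]}$ converges on every $[0,T]$ to a product rough path which is tame of order $1$. For every admissible $\si$, equation (\ref{equation}) thus has a unique global solution $t\mapsto\Phi_{st}(y)$ for all $s\geq0$ and $y\in\ch(\ca)$, and the following properties hold.

\smallskip

\noindent
$(i)$ The maps $(\Phi_{st})_{s,t\geq0}$ form a flow of homeomorphisms of $\ch(\ca)$. For $s,t\in[0,T]$,
\begin{equation}\label{holder}
\|\Phi_{st}(y)-\Phi_{st}(\tilde y)\|_2\leq C_T\max\Big(\|y-\tilde y\|_2,\|y-\tilde y\|_2^{\exp(-C|t-s|)}\Big)\ .
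\end{equation}

\noindent
$(ii)$ For some $c_T>0$ and all $n\geq0$,
\begin{equation}\label{wong-zakai}
\sup_{s,t\in[0,T]}\ \sup_{y\in\ch(\ca)}\|\Phi^{[n]}_{st}(y)-\Phi_{st}(y)\|_2\leq C_T\,2^{-c_Tn}\ .
\end{equation}

\noindent
$(iii)$ Together with the increments of $X$ between $s$ and $t$, the tuples $y$ and $\Phi_{st}(y)$ generate the same von Neumann algebra.

\smallskip

\noindent
$(iv)$ If $y\in\ch(\ca_s)$, then $Y_t:=\Phi_{st}(y)$, $t\geq s$, is adapted and solves the Stratonovich equation
$$Y^i_t=y^i+\int_s^t\si^i(Y_u)[\dd X_u]+\frac12\sum_{a=1}^\ell\int_s^t\dd u\ \re\int w_1(Y_u)\,\vp(w_2(Y_u))\,w_3(Y_u)\ \dd\mu^{iaa}\ ,$$
where the integrals against $X^1,\ldots,X^\ell$ are the It\^o integrals of \cite{bs}.

\smallskip

\noindent
The constant $C$ depends only on $\si$, while $C_T$ and $c_T$ depend only on $\si$ and $T$.
\end{theorem}

\begin{proof}
We check (\ref{criterion}) with $\la_n=1$. The first bound holds because $\|\der X^a_I\|=2|I|^{1/2}$. For the second one, let $s(e)$ be the semicircular element attached to a real vector $e$ of $\mathfrak h:=L^2(\R_+;\C^\ell)$. It suffices to show that, for an orthonormal family $e_1,\ldots,e_N,e_1',\ldots,e_N'$, the map $S:V\mapsto\sum_is(e_i)Vs(e_i')$ has norm at most $4\sqrt N$ on $L^2(\ca)$.

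\smallskip

We use the Fock realization of the free product (see \cite{shl}),
$$L^2(\ca)=\bigoplus_{k\geq0}L^2(\cn)\otimes\big(\mathfrak h\otimes L^2(\cn)\big)^{\otimes k}\ .$$
Left multiplication by $s(e)$ is $l(e)+l(e)^\ast$, and right multiplication is $r(e)+r(e)^\ast$, where $l(e)\zeta:=\1\otimes e\otimes\zeta$ and $r(e)\zeta:=\zeta\otimes e\otimes\1$. Set $B_i:=r(e_i')+r(e_i')^\ast$. It commutes with $l(e_i)$, because $e_i\perp e_i'$. Hence $S=S_0+S_0^\ast$ with $S_0:=\sum_il(e_i)B_i$. The $l(e_i)$ are isometries with orthogonal ranges, so $S_0^\ast S_0=\sum_iB_i^2\leq4N$, as required. Lemma \ref{lem:dyadic} and Theorem \ref{theo:flow} now give the first assertions, together with $(i)$ and $(ii)$.

\smallskip

Let $\mathcal B$ be generated by $y$ and by the increments of $X$ between $s$ and $t$. The space $L^2(\mathcal B)$ is invariant under $\bx_{uv}$ for dyadic $u,v$ in this interval, and so for all $u,v$ in it by continuity. The Davie schemes started from $y$ stay in $\ch(\mathcal B)$ between $s$ and $t$, whence $\Phi_{st}(y)\in\ch(\mathcal B)$. Exchanging $s$ and $t$ proves $(iii)$.

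\smallskip

In $(iv)$, adaptedness follows from $(iii)$. By continuity, it is enough to prove the equation between dyadic times, which we do by summing the expansions of $\der Y_{uv}$ along dyadic subdivisions. The remainders disappear in the limit. The first-order terms converge to the first integral, by the $L^2$ isometry of \cite{bs}. The areas with an index $0$ are $O(|v-u|^{3/2})$. For $a,b\geq1$ and $V\in\ca_u$, the element
$$\bx^{ab}_{uv}[V]-\tfrac12\1_{a=b}\,(v-u)\vp(V)$$
belongs to $L^2(\ca_v)\ominus L^2(\ca_u)$, as freeness shows for the approximations $\bx^{[n]}$. By (\ref{linear-growth}), its norm is $O(|v-u|)\|V\|_2$. These elements thus contribute orthogonal terms to the sum, and their total tends to $0$. What remains is a Riemann sum for the last integral.
\end{proof}

\begin{remark}
Subtracting $\frac12(t-s)\vp(V)$ from $\bx^{aa}_{st}[V]$ for $a\geq1$ preserves (\ref{chen}) and tameness. So the It\^o equation with coefficient $\si$ also generates a flow of homeomorphisms.
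\end{remark}

\begin{remark}
Some assumption on the ambient algebra is needed. Take $\ell=1$, let $O$ be a real orthogonal transformation of $\mathfrak h\oplus\mathfrak h$, and consider the crossed product in which a unitary $V$ satisfies $Vs(e)V^\ast=s(Oe)$. Then $\vp\big(\int_0^1X^{[n]}_uV\dd X^{[n]}_u\,V^\ast\big)=\operatorname{Tr}(OQ_n)$, where the $Q_n$ are finite-rank operators converging to the Volterra operator on $L^2([0,1])$. The latter is not of trace class. By the Banach--Steinhaus theorem, and since every real contraction has an orthogonal dilation, this sequence is unbounded for some $O$. In such an algebra, the Wong--Zakai approximations diverge. We shall see that this never happens in an algebra obtained as a limit of the Hermitian model.
\end{remark}

\subsection{Equicontinuity and convergence of the matrix flows: $H\geq\frac12$}

\

\smallskip

We now let $X^{(d)}$ consist of $t\1$ and of $\ell$ independent HfBms of index $H$. We equip it with its canonical L\'evy area \cite{cq,deya}, which is the Stratonovich one for $H=\frac12$. The flow of (\ref{equation}) on $\ch(\ca^{(d)})$ is denoted by $\Phi^{(d)}$. Below, convergence in moments means convergence of the normalized trace of every polynomial, for a fixed realization of the noise.

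\begin{theorem}\label{theo:matrix}
Let $\si$ be admissible and $H\geq\frac12$. The following statements hold on an event of probability one.

\smallskip

\noindent
$(i)$ If $H>\frac12$, then for every $T$ and all large $d$, the maps $\Phi^{(d)}_{st}$, $s,t\in[0,T]$, are $C_T$-Lipschitz for $\|\cdot\|_2$. The constant $C_T$ depends only on $\si$, $H$ and $T$.

\smallskip

\noindent
$(ii)$ If $H=\frac12$, then for every $T$ and all large $d$, the flow $\Phi^{(d)}$ satisfies (\ref{holder}) and (\ref{wong-zakai}), with constants as in Theorem \ref{theo:free}.

\smallskip

\noindent
$(iii)$ Let $H=\frac12$, and let $y^{(d)}\in\ch(\ca^{(d)})$ be any sequence bounded in operator norm, which may depend on the noise. Suppose that, along a subsequence, $(y^{(d)},X^{(d)})$ converges in moments to a family $(y,X)$ generating a tracial von Neumann algebra $\ca$. Then $X$ satisfies (\ref{criterion}) in $\ca$ with $\la_n=1$, and so it has a flow $\Phi$. Along the same subsequence,
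$$\big(y^{(d)},X^{(d)},(\Phi^{(d)}_{st}(y^{(d)}))_{s,t\geq0}\big)\longrightarrow\big(y,X,(\Phi_{st}(y))_{s,t\geq0}\big)\quad\text{in moments.}$$
\end{theorem}

\begin{proof}
We start with $(ii)$. Let $G,G_i,G_i'$ be independent GUE matrices, normalized by $\E\tr_dG^2=1$. We use the standard bound $\E\|G\|^{2q}\leq C^q(1+q/d)^q$, together with a moment comparison in the manner of \cite{ht,pisier}. The map $V\mapsto\sum_{i\leq N}G_iVG_i'$ on $L^2(\ca^{(d)})$ is represented by the Hermitian matrix $S:=\sum_iG_i\otimes(G_i')^{\mathsf T}$. Set $\mathfrak m(\mathbf i):=\E\tr_d(G_{i_1}\cdots G_{i_{2q}})$. By the genus expansion \cite[Lemma 3.4]{deya},
$$0\leq\mathfrak m(\mathbf i)\leq\E\tr_dG^{2q}\qquad\text{and}\qquad\sum_{\mathbf i}\mathfrak m(\mathbf i)=N^q\,\E\tr_dG^{2q}\ .$$
Therefore
$$\E\|S\|^{2q}\leq d^2\sum_{\mathbf i}\mathfrak m(\mathbf i)^2\leq d^2N^qC^{2q}(1+q/d)^{2q}\ .$$
Each $\ct^{ab}_{n,J}$ is $2^{-n-1}$ times the difference of two maps of this form. Take $q:=d+n$ and apply Markov's inequality. For a universal $K_0$, each inequality in (\ref{criterion}) fails with probability at most $2d^28^{-d-n}$. There are at most $2\ell^2T4^n$ of them at level $n$. By the Borel--Cantelli lemma, (\ref{criterion}) holds on $[0,T]$ for all large $d$, almost surely. The limit in Lemma \ref{lem:dyadic} is the canonical area, so $(ii)$ follows from Theorem \ref{theo:flow}.

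\smallskip

If $H>\frac12$, the same union bound gives $\|\der X^{(d)}_I\|\leq C\la_n^{1/2}2^{-nH}$. For $H'\in(\frac12,H)$, the path is then $H'$-H\"older in operator norm on intervals of length $1$, with a deterministic constant. Young's estimate gives $\|\bx_{st}\|_{p\to p}\leq C|t-s|^{2H'}$ on such intervals, for every $p$. The path is thus tame of order $0$, which proves $(i)$.

\smallskip

We turn to $(iii)$. Upper bounds on operator norms pass to limits in moments. This gives the continuity of $X$ and the first half of (\ref{criterion}). The second half, tested on a polynomial in $(y^{(d)},X^{(d)})$, is an inequality between moments. It passes to the limit too, and polynomials are dense in $L^2(\ca)$.

\smallskip

Now replace $\Phi^{(d)}_{st}(y^{(d)})$ with the Davie scheme driven by the $n$-th interpolation of $X^{(d)}$ on a subdivision $\pi$ (with time reversed if $t<s$), and do the same in $\ca$. By Lemma \ref{lem:yudovich}, the error tends to $0$ in $L^2$ as $n\to\infty$ and $|\pi|\to0$, uniformly for large $d$ and in $\ca$. By Lemma \ref{lem:good}, it stays bounded in each $L^p$, so it tends to $0$ in each $L^p$ with $p<\infty$. For fixed $n$ and $\pi$, we truncate the measures to words of bounded length and expand the exponentials. This approximates the scheme in operator norm, uniformly in $d$ and in $\ca$, by a fixed polynomial in the initial condition and in finitely many values of the noise. Such polynomials converge in moments by assumption, and H\"older's inequality concludes the proof.
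\end{proof}

\section{Amplification of a rank-one perturbation: $H\in(\frac13,\frac12]$}\label{sec:sharp}

In this section, $X=X^{(d)}$ is a single HfBm with its canonical area. Consider the following system of nine complex matrices:
\begin{equation}\label{system}
\begin{split}
&\dd Z=A_1\,\dd X\,A_2W\ ,\qquad\dd W=A_3\,\dd X\,A_1\big(A_4ZA_5+A_6ZA_7-Z\big)\ ,\\
&\dd A_i=0\qquad(1\leq i\leq7)\ .
\end{split}
\end{equation}
Write each unknown as $y+\imath y'$ with $y,y'$ Hermitian, and replace it in the right-hand sides with $\chi(y)+\imath\chi(y')$, where $\chi\in C_c^\infty(\R)$ satisfies $\chi(x)=x$ on $[-5,5]$. We obtain an admissible system with $m=18$, which depends neither on $d$ nor on $H$. We list $\re Z$ as its first component, and denote its flow by $\Phi^{(d)}$.

\begin{theorem}\label{theo:sharp}
Let $H\in(\frac13,\frac12]$ and $T>0$. There are $c,C>0$ such that, almost surely and for all large $d$, one can find $y,\tilde y\in\ch(\ca^{(d)})$, depending on the noise, with the following properties.

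\smallskip

\noindent
$(i)$ Both have operator norm at most $4$. They differ only in their first component, by a matrix of rank one and of operator norm at most $C/\log d$.

\smallskip

\noindent
$(ii)$ The first component of $\Phi^{(d)}_{0T}(\tilde y)$ is zero. That of $\Phi^{(d)}_{0T}(y)$ has at least $n_d$ eigenvalues in $[\frac18,\infty)$, where
$$n_d=c\,d^{\,1-\exp(-T/80)}\quad\text{if}\ H=\tfrac12\ ,\qquad n_d=c\,d\quad\text{if}\ H<\tfrac12\ .$$
\end{theorem}

For these data, $\|y-\tilde y\|_2\leq d^{-1/2}$, while the solutions are at distance at least $\frac18(n_d/d)^{1/2}$. When $H=\frac12$, a H\"older exponent for $\Phi^{(d)}_{0T}$ which is uniform in $d$ is therefore at most $\exp(-T/80)$, and there is no uniform modulus of continuity for the operator norm. When $H<\frac12$, there is none for $\|\cdot\|_2$ either. In that case, $(y,X)$ and $(\tilde y,X)$ have the same subsequential limits in moments but the solutions do not, so Theorem \ref{theo:matrix}$(iii)$ has no counterpart.

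\smallskip

For the proof, we fix $\frac13<\ga<\ga'<H$. Constants may depend on $H,T,\ga,\ga'$, but not on $d$ or on the integer $k_0$ below.

\subsection{A birth process on ranks}

\

\smallskip

Set $D:=\lfloor d/3\rfloor$ and $k_1:=\lfloor\log_2D\rfloor$, and identify $\C^{D,D}$ with the upper-left corner of $\C^{d,d}$. Let $k_0$ be a large integer, with $2\leq k_0<k_1$. For $k_0\leq k\leq k_1$, choose mutually orthogonal coordinate projections $P_k\in\C^{D,D}$ of rank $2^{k_1-k}$. We write $P:=\sum_kP_k$ and $P_{k_1+1}:=0$.

\smallskip

Let $B_1,B_2$ be partial isometries which, for each $k_0\leq k<k_1$, map the range of $P_{k+1}$ onto two orthogonal halves of the range of $P_k$, and which vanish on the remaining coordinates. Define
$$w_k:=k-k_0+2\ ,\qquad S:=\sum_{k<k_1}\frac{w_{k+1}}{w_k}P_k\ ,\qquad\Lambda Z:=SB_1ZB_1^\ast+SB_2ZB_2^\ast-Z\ .$$
We also introduce the rates $M_{k_1}:=0$ and, for $k<k_1$,
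$$M_k:=k/40\quad\text{if}\ H=\tfrac12\ ,\qquad M_k:=k^2\quad\text{if}\ H<\tfrac12\ .$$
Set $M:=\sum_kM_kP_k$. On the space $\mathcal E:=\{(Z,W)\in(\C^{D,D})^2:\,Z=PZ\}$, we consider the norm and the operator
$$\|(Z,W)\|_{\mathcal E}:=\max\Big(\max_kw_k\|P_kZ\|,\|W\|\Big)\ ,\qquad\cl(Z,W):=(M\Lambda Z,0)\ .$$
This norm dominates $\|Z\|$, since $\|Z\|^2\leq\sum_k\|P_kZ\|^2$ and $\sum_kw_k^{-2}\leq1$.

\begin{lemma}\label{lem:birth}
For $t\geq0$, $e^{t\cl}$ is a contraction of $\mathcal E$. Let $\mathbf z_0:=(P_{k_1}/w_{k_1},0)$. If
\begin{equation}\label{time}
\sum_{k=k_0}^{k_1-1}\frac1{M_k}\leq\frac T2\ ,
\end{equation}
then the first component of $e^{T\cl}\mathbf z_0$ is Hermitian and at least $\frac14P_{k_0}$.
\end{lemma}

\begin{proof}
The ranges of $B_1$ and $B_2$ are orthogonal. So for $k<k_1$,
\begin{equation}\label{shift}
w_k\|P_k(\Lambda Z+Z)\|\leq w_{k+1}\|P_{k+1}Z\|\ .
\end{equation}
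If $0\leq hM_k\leq1$ for all $k$, then $P_k(Z+hM\Lambda Z)$ is a convex combination of $P_kZ$ and $P_k(\Lambda Z+Z)$, and it equals $P_kZ$ for $k=k_1$. Hence $\mathrm{Id}+h\cl$ is a contraction, and so is $e^{t\cl}$.

\smallskip

The first component of $e^{t\cl}\mathbf z_0$ is $\sum_kz_k(t)P_k/w_k$, where $z_{k_1}\equiv1$ and, for $k<k_1$,
$$\dot z_k=M_k(z_{k+1}-z_k)\ ,\qquad z_k(0)=0\ .$$
These are the backward equations of the pure birth process with rates $M_k$. Thus $z_k(t)$ is the probability that this process, started from $k$, has reached $k_1$ by time $t$. From $k_0$, the mean hitting time is the sum in (\ref{time}). Markov's inequality gives $z_{k_0}(T)\geq\frac12$, and $w_{k_0}=2$.
\end{proof}

We are going to choose $A_1,\ldots,A_7$ so that (\ref{system}) is a small perturbation of $\dot{\mathbf z}=\cl\mathbf z$.

\subsection{Choice of the initial condition}

\

\smallskip

We use the trigonometric expansion of the fractional Brownian motion (see \cite{ndaoud}). For $j\in\mathbb Z\setminus\{0\}$, set
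$$\vartheta_j:=\frac{\pi j}T\ ,\qquad a_j:=\frac H{T|\vartheta_j|^{1+2H}}\int_0^{\pi|j|}x^{2H-1}\sin x\,\dd x\ ,\qquad\phi_j(t):=\sqrt{a_j}\,\big(e^{\imath\vartheta_jt}-1\big)\ .$$
Since $x^{2H-1}$ is non-increasing, the integral is non-negative and bounded, and it is bounded away from $0$ for odd $j$. The cosine series of $|t|^{2H}$ on $[-T,T]$ reads $|t|^{2H}=4\sum_{j\geq1}a_j(1-\cos\vartheta_jt)$. So if the $g_j$ are independent standard complex Gaussian variables, $\sum_j\phi_jg_j$ is a standard complex fractional Brownian motion on $[0,T]$.

\smallskip

Let $Q_1,Q_2$ be the partial isometries which send the first $D$ coordinates of $\C^d$ to the second and to the third group of $D$ coordinates. The upper-left corners of $XQ_1$ and $XQ_2$ are two disjoint off-diagonal blocks of $X$. After enlarging the probability space, we can write them on $[0,T]$ as
$$\sum_j\phi_j(t)G_j\qquad\text{and}\qquad\sum_j\phi_j(t)G_j'\ ,$$
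where the entries of the matrices $G_j,G_j'\in\C^{D,D}$ are independent centered complex Gaussian variables of variance $1/d$.

\smallskip

With the level $k$, we associate the frequencies
$$I_k:=\{j:\,0<|j|\leq2^{k/2}\}\ ,\qquad I_k^+:=\{j\ \text{odd}:\,2^{k/4}\leq j\leq2^{k/2}\}\ .$$
If $H=\frac12$, then $\vartheta_ja_j=1/(\pi j)$ for odd $j$. So $\sum_{j\in I_k^+}\vartheta_ja_j\sim k\log2/(8\pi)$, and $\log2/(8\pi)>1/40$. If $H<\frac12$, this sum is at least $c2^{k(1-2H)/2}$ for large $k$. In both cases, provided $k_0$ is large, there are numbers $b_k\in[0,1]$ such that
\begin{equation}\label{tuning}
b_k^2\sum_{j\in I_k^+}\vartheta_ja_j=M_k\qquad(k_0\leq k\leq k_1)\ .
\end{equation}

For all $k$ and all $j\in I_k$, take the rows of $G_j$ selected by $P_k$, and stack them into a matrix $\Gamma$. It has independent Gaussian entries, $D$ columns, and $n\leq7\cdot2^{-k_0/2}D$ rows. Define $\Gamma'$ from the $G_j'$ in the same way. Let $\Omega_d$ be the event that $\Gamma\Gamma^\ast\geq\frac1{16}$ and $\Gamma'\Gamma'^\ast\geq\frac1{16}$. For large $k_0$ and $d$, the usual bound on the smallest singular value of a rectangular Gaussian matrix gives $\mathbb P(\Omega_d)\geq1-Ce^{-cd}$.

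\smallskip

Let $\Theta$ be the $n\times D$ matrix with zero off-diagonal entries, whose diagonal entry is $b_k\1_{j\in I_k^+}$ in the rows labelled by $(k,j)$. On $\Omega_d$, set
$$A:=\Gamma^\ast(\Gamma\Gamma^\ast)^{-1}\Theta\ ,\qquad A':=\Gamma'^\ast(\Gamma'\Gamma'^\ast)^{-1}\Theta\ .$$
Then $\|A\|,\|A'\|\leq4$ and $\Gamma A=\Gamma'A'=\Theta$. In other words,
\begin{equation}\label{prescribed}
P_kG_jA=P_kG_j'A'=b_k\1_{j\in I_k^+}V_{kj}\qquad(j\in I_k)\ ,
\end{equation}
where the $V_{kj}$ are deterministic partial isometries with $V_{kj}V_{k'j'}^\ast=\1_{k=k'}\1_{j=j'}P_k$. We choose
$$(A_1,\ldots,A_7):=\big(P,\ Q_1A,\ -\imath(Q_2A')^\ast,\ SB_1,\ B_1^\ast,\ SB_2,\ B_2^\ast\big)\ .$$
With $\xi:=A_1XA_2$ and $\eta:=A_3XA_1$, system (\ref{system}) becomes a linear equation in $\mathcal E$:
\begin{equation}\label{linear}
\dd Z=\dd\xi\,W\ ,\qquad\dd W=\dd\eta\,\Lambda Z\ .
\end{equation}
The iterated integrals of $(\xi,\eta)$ are obtained pathwise from those of $X$, by linearity.

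\subsection{Estimates on the driving path}

\

\smallskip

The next lemma says that, apart from a term $(t-s)M$ in one of its areas, the path $(\xi,\eta)$ is exponentially small in the level. On $\Omega_d$, we use the conditional norm $\cnorm U:=\E\big[\|U\|^d\,\big|\,\Gamma,\Gamma'\big]^{1/d}$.

\begin{lemma}\label{lem:noise}
There is $\ka>0$ such that on $\Omega_d$, for all $k,k'$, all $0\leq s<t\leq T$ and every deterministic $B\in\C^{D,D}$ with $\|B\|\leq2$, one has, with $h:=t-s$,
\begin{gather*}
\cnorm{P_k\,\der\xi_{st}}+\cnorm{\der\eta_{st}\,P_k}\leq C4^{-\ka k}h^{\ga'}\ ,\\
\Cnorm{P_k\Big(\int_s^t\dd\xi_u\,\der\eta_{su}-hM\Big)P_{k'}}+\Cnorm{\int_s^t\dd\eta_u\,P_kBP_{k'}\,\der\xi_{su}}\leq C4^{-\ka(k+k')}h^{2\ga'}\ .
\end{gather*}
\end{lemma}

\begin{proof}
\textit{Step 1: scalar coefficients.} Set $c_{jj'}:=\int_s^t\overline{(\der\phi_{j'})_{su}}\,\dd\phi_j(u)$. The canonical area of two independent complex fractional Brownian motions $x=\sum\phi_jg_j$ and $x'=\sum\phi_jg_j'$ is the $L^2(\Omega)$ limit of the areas of their linear interpolations, and its second moment is at most $Ch^{4H}$ (see \cite{cq} and \cite[Chapter 10]{fh}). Computing its coordinates in the orthonormal system $(g_j\overline{g'_{j'}})$, we find that
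\begin{equation}\label{area-series}
\int_s^t\dd x_u\,\overline{\der x'_{su}}=\sum_{j,j'}c_{jj'}\,g_j\overline{g'_{j'}}\qquad\text{and}\qquad\sum_{j,j'}|c_{jj'}|^2\leq Ch^{4H}\ .
\end{equation}
Direct integration gives
$$|c_{jj'}|\leq C\sqrt{a_ja_{j'}}\Big(1+\frac{|j|}{1+|j-j'|}\Big)\ .$$
The last factor is bounded unless $|j|/2\leq|j'|\leq2|j|$, and in that case $a_ja_{j'}j^2\leq C|j|^{-4H}$. The sum of $|c_{jj'}|^2$ over $\max(|j|,|j'|)\geq r$ is therefore at most $Cr^{1-4H}$. Combining this with (\ref{area-series}), we get for small $\ka>0$
\begin{equation}\label{tail-2}
\Big(\sum_{|j|\geq2^{k/4},\ |j'|\geq2^{k'/4}}|c_{jj'}|^2\Big)^{1/2}\leq C4^{-\ka(k+k')}h^{2\ga'}\ .
\end{equation}
From $a_j\leq C|j|^{-1-2H}$ and $|e^{\imath x}-1|\leq2|x|^\alpha$ for $\alpha\in[0,1]$, we also get
\begin{equation}\label{tail-1}
\sum_{|j|\geq2^{k/4}}|(\der\phi_j)_{st}|^2\leq2\sum_{|j|\geq2^{k/4}}a_j|e^{\imath\vartheta_jh}-1|\leq C4^{-2\ka k}h^{2\ga'}\ .
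\end{equation}

\smallskip

\noindent
\textit{Step 2: first level.} We have $P_k\xi=\sum_j\phi_j\xi_{kj}$ and $\eta P_k=\sum_j\overline{\phi_j}\eta_{kj}$, where
$$\xi_{kj}:=P_kG_jA\ ,\qquad\eta_{kj}:=-\imath(P_kG_j'A')^\ast\ .$$
For $j\in I_k$, these matrices are given by (\ref{prescribed}). In particular, they vanish when $|j|<2^{k/4}$. For $j\notin I_k$, the rows $P_kG_j$ and $P_kG_j'$ are independent of $(\Gamma,\Gamma')$. The families $(\xi_{kj})$ and $(\eta_{kj})$ are conditionally independent of each other.

\smallskip

For fixed matrices $F_j$, the sum $\sum_jG_jF_j$ has the same law as $G_1(\sum_jF_j^\ast F_j)^{1/2}$, and $\E[\|G_1\|^d]^{1/d}\leq C$. The analogous statements hold with $F_j$ on the left or with $G_j^\ast$. Let $(\zeta_j)$ be either $(\xi_{kj})_j$ or $(\eta_{kj})_j$, and let $(F_j)$ be conditionally independent of it. By conditioning and Minkowski's inequality,
\begin{equation}\label{gaussian}
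\Cnorm{\sum_{j\notin I_k}\zeta_jF_j}+\Cnorm{\sum_{j\notin I_k}F_j\zeta_j}\leq C\Big(\sum_{j\notin I_k}\cnorm{F_j}^2\Big)^{1/2}\ .
\end{equation}
Also, $\|\sum_j\alpha_jV_{kj}\|^2=\sum_j|\alpha_j|^2$ for scalars $\alpha_j$. Hence
\begin{equation}\label{first-level}
\Cnorm{\sum_j\alpha_j\zeta_j}\leq C\Big(\sum_{|j|\geq2^{k/4}}|\alpha_j|^2\Big)^{1/2}\ .
\end{equation}
With (\ref{tail-1}), this proves the first estimate.

\smallskip

\noindent
\textit{Step 3: second level.} By (\ref{area-series}), the blocks of the two areas are
$$\sum_{j,j'}c_{jj'}\,\xi_{kj}\eta_{k'j'}\qquad\text{and}\qquad\sum_{j,j'}\overline{c_{jj'}}\,\eta_{kj}B\xi_{k'j'}\ .$$
The series converge in probability, so by Fatou's lemma it suffices to estimate their partial sums. For the terms with $j\notin I_k$, apply (\ref{gaussian}) to the sum over $j$, and (\ref{first-level}) to the inner sum over $j'$. For the terms with $j\in I_k$ and $j'\notin I_{k'}$, exchange the roles of $j$ and $j'$. In both cases, the result is bounded by a constant times the left-hand side of (\ref{tail-2}).

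\smallskip

The terms with $j\in I_k^+$ and $j'\in I_{k'}^+$ remain. In the second series, their sum is $-\imath b_kb_{k'}$ times the product of the row $(V_{kj}^\ast)_j$, the block matrix $(\overline{c_{jj'}}B)_{j,j'}$ and the column $(V_{k'j'})_{j'}$. The row and the column are contractions, so (\ref{tail-2}) applies again. In the first series, their sum vanishes if $k\neq k'$. If $k=k'$, it equals
$$-\imath b_k^2\sum_{j\in I_k^+}c_{jj}\,P_k=b_k^2\sum_{j\in I_k^+}\big\{\vartheta_ja_jh+\imath a_j(e^{\imath\vartheta_jh}-1)\big\}P_k\ .$$
The first part is $hM_kP_k$ by (\ref{tuning}), and the second one is controlled by (\ref{tail-1}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sharp}]
Write (\ref{linear}) as $\dd\mathbf z=\dd N\,\mathbf z$, where $N_t(Z,W):=(\xi_tW,\eta_t\Lambda Z)$. We remove the drift from the second level by setting
$$\mathbf N_{st}:=\int_s^t\dd N_u\,\der N_{su}-(t-s)\cl\ .$$
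Then $\der\mathbf N_{sut}=\der N_{ut}\der N_{su}$, and
$$\mathbf N_{st}(Z,W)=\Big(\Big\{\int_s^t\dd\xi_u\,\der\eta_{su}-(t-s)M\Big\}\Lambda Z\ ,\ \int_s^t\dd\eta_u\,\Lambda(\der\xi_{su}W)\Big)\ .$$
The norm of $\cl$ is not bounded in $d$. We therefore measure operators on $\mathcal E$ with
$$\tnorm F:=\|F\|_{\mathcal E\to\mathcal E}+\|\cl F\|_{\mathcal E\to\mathcal E}+\|F\cl\|_{\mathcal E\to\mathcal E}\ ,$$
which is a submultiplicative norm.

\smallskip

By (\ref{shift}), $\|P_k\Lambda Z\|\leq2\|P_kZ\|+2\|P_{k+1}Z\|$. Since $M_k\leq k^2$ and $w_k\leq k$, this gives
$$\tnorm{\der N_{st}}\leq C\sum_kk^3\big(\|P_k\,\der\xi_{st}\|+\|\der\eta_{st}\,P_k\|\big)\ .$$
In the same way, $\tnorm{\mathbf N_{st}}$ is bounded by the sum over $k,k'$ of $C(kk')^3$ times the norms of the blocks in the second estimate of Lemma \ref{lem:noise}, with $B\in\{P,SB_1,SB_2\}$. On $\Omega_d$, the conditional $L^d$ norms of $\tnorm{\der N_{st}}$ and $\tnorm{\mathbf N_{st}}$ are thus at most $C2^{-\ka k_0}|t-s|^{\ga'}$ and $C4^{-\ka k_0}|t-s|^{2\ga'}$ respectively. Set
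$$\ep:=\sup_{s<t}\frac{\tnorm{\der N_{st}}+\tnorm{\mathbf N_{st}}^{1/2}}{|t-s|^\ga}\ .$$
Kolmogorov's criterion for rough paths \cite[Theorem 3.1]{fh} bounds the conditional $L^d$ norm of $\ep$ by $C2^{-\ka k_0}$. Indeed, its dyadic chaining proof uses only Chen's identity and submultiplicativity, and its constant is uniform for $d\geq2/(\ga'-\ga)$. By Markov's inequality,
\begin{equation}\label{small}
\mathbb P\big(\Omega_d\cap\{\ep\leq2C2^{-\ka k_0}\}\big)\geq1-Ce^{-cd}-2^{-d}\ .
\end{equation}

We work on this event, with $k_0$ so large that $\ep$ is small. Let $\Psi$ solve $\dd\Psi=\dd N\,\Psi$, $\Psi_0=\mathrm{Id}$, for the rough path $(N,\mathbf N)$. It is the sum of the iterated integrals of this path. Their factorial decay \cite[Theorem 2.2.1]{lyons}, which holds in any submultiplicative norm, gives $\tnorm{\Psi_t-\mathrm{Id}}\leq C\ep$ on $[0,T]$. So $\|\Psi_t^{-1}\|_{\mathcal E\to\mathcal E}\leq2$, and the operator
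$$\Psi_t^{-1}\cl\Psi_t-\cl=\Psi_t^{-1}\big\{\cl(\Psi_t-\mathrm{Id})-(\Psi_t-\mathrm{Id})\cl\big\}$$
has norm at most $C\ep$. Let $\mathbf v$ solve $\dot{\mathbf v}_t=\Psi_t^{-1}\cl\Psi_t\mathbf v_t$ with $\mathbf v_0=\mathbf z_0$, and set $\mathbf z_t:=\Psi_t\mathbf v_t$. For fixed $d$,
$$\der\mathbf z_{st}=\big\{\der N_{st}+\mathbf N_{st}+(t-s)\cl\big\}\mathbf z_s+O(|t-s|^{3\ga})\ ,$$
so $\mathbf z=(Z,W)$ is the solution of (\ref{linear}) started from $\mathbf z_0$. Recall that $\|\mathbf z_0\|_{\mathcal E}=1$ and that $e^{t\cl}$ is a contraction. Duhamel's formula and Gronwall's lemma then yield
\begin{equation}\label{comparison}
\sup_{t\leq T}\|\mathbf z_t-e^{t\cl}\mathbf z_0\|_{\mathcal E}\leq C\ep\leq\tfrac18\ ,
\end{equation}
as soon as $k_0\geq k_\ast$, where $k_\ast$ does not depend on $d$.

\smallskip

In particular, $\|Z_t\|$ and $\|W_t\|$ are at most $\frac98$, and $\|A_i\|\leq4$. The cut-off $\chi$ is thus inactive near the trajectory, which also solves the admissible system. Let $y$ be its initial value, and let $\tilde y$ be obtained from $y$ by replacing $Z_0=P_{k_1}/w_{k_1}$ with $0$. The solution started from $\tilde y$ is constant, with $Z=W=0$. If (\ref{time}) holds, Lemma \ref{lem:birth} and (\ref{comparison}) give $P_{k_0}(\re Z_T)P_{k_0}\geq\frac18P_{k_0}$. By the min-max principle, $\re Z_T$ has at least $2^{k_1-k_0}$ eigenvalues in $[\frac18,\infty)$.

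\smallskip

It remains to choose $k_0$. If $H<\frac12$, we take a fixed $k_0\geq k_\ast$ with $\sum_{k\geq k_0}k^{-2}\leq T/2$. If $H=\frac12$, we take $k_0:=\lceil k_1e^{-T/80}\rceil+1$. This lies between $k_\ast$ and $k_1-1$ for large $d$, and (\ref{time}) holds because
$$\sum_{k=k_0}^{k_1-1}\frac{40}k\leq40\log\frac{k_1}{k_0-1}\leq\frac T2\ .$$
In both cases, $2^{k_1-k_0}\geq n_d$ and $w_{k_1}\geq c\log d$, while $P_{k_1}$ has rank one. The Borel--Cantelli lemma, applied to (\ref{small}), completes the proof.
\end{proof}

\subsection{About the cases left open}

\

\smallskip

Theorem \ref{theo:sharp} uses a system, whose constant components store information on the future of the noise. We do not know whether the single equation (\ref{eq-intro}) can display the same instability. We have also kept to the range $H>\frac13$ of \cite{deya}; for $H\in(\frac14,\frac13]$, Lemma \ref{lem:noise} would have to be completed with third-order integrals. Finally, for $H=\frac12$ and the system (\ref{system}) with its cut-off, the best dimension-free H\"older exponent at time $t$ lies between $e^{-Ct}$ and $e^{-t/80}$, and we have not determined its exact rate of decay.

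\end{document}
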